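# RA-SAC: Logarithmic Regret for Entropy-Regularized Robust Reinforcement Learning with an Unknown Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning needs the radius of its ambiguity set before deployment, although the right radius depends on a shift that has not yet happened. We show that entropy regularization makes this choice avoidable when the agent observes its own transitions after deployment. Our algorithm, Radius-Adaptive Soft Actor-Critic (RA-SAC), uses the exact robust critics of a nominal model and an upper bound on the KL radius. Over $K$ episodes, its expected soft return is at most $O(\log K)$ below the robust optimum for the true radius, at fixed discount and temperature $\alpha>0$. This holds on general state and action spaces, against an adversary that reacts to the whole history. With $d$ unknown radii on a known partition, the optimal rate for large $K$ is $\Theta(d\log K)$. Without entropy, regret of order $\sqrt K$ is unavoidable. For one radius, a fixed discount $\gamma\ge1/2$ and adversarial initial states, we determine the minimax regret as $\widetilde\Theta(\min\{\sqrt K,\alpha^{-2}\})$ for large $K$ and small $\alpha$. In finite models, logarithmic regret holds even if the rectangular ambiguity set is entirely unknown. The guarantees are statistical: the computation is exponential in the number of unknown parameters.

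## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) optimizes a policy against every transition kernel near a nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). Cui et al. (2026) brought it to continuous control with DR-SAC, which combines a Kullback–Leibler (KL) ball with the entropy bonus of Soft Actor-Critic (Haarnoja et al., 2018).

Their method leaves the radius $\delta$ to the user. If $\delta$ is too small the guarantee is void, and if it is too large the policy gives up reward for nothing. Their experiments train a policy for each value on a grid and keep the one that performs best. A deployed agent cannot run that search for free, and its environment may change while it searches. Their analysis also does not say what the entropy bonus contributes to robustness.

We ask whether one agent can collect, for every $\delta$ at once, almost everything it could have guaranteed had it known $\delta$. It can, and the entropy bonus determines the price. The radius cannot simply be estimated, because an environment may behave mildly for a long time and use its full radius later. Our algorithm therefore never tries to identify it. Our contributions are as follows.

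- **Logarithmic Price for Unknown Radii.** Given exact robust critics and $d$ bounded radii on a known partition, RA-SAC has expected regret $O(d\alpha^{-2}\log(2dK/\alpha))$ at a fixed discount. The bound does not involve the size of the state or action space (Theorem 3.5).

- **An Oracle Inequality from One-Sided Realizability.** The main theorem requires a candidate critic close to a function that satisfies a Bellman *inequality*, together with a coarse scheme of upper bounds. It needs no Bellman completeness, coverage or stationarity (Theorem 3.4). It also covers inexact critics, unknown ambiguity sets in finite models, and smooth critics (Corollary 3.6).

- **Matching Lower Bounds.** For $\gamma\ge1/2$, the factor $d\log K$ is necessary, and the regret is $\Omega(\sqrt K)$ without entropy. When the environment chooses the initial states, the factor $\alpha^{-2}$ is also necessary for large $K$, up to logarithms (Section 4).

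### 1.1 Related Works

**Robust RL with a given radius.** The actor-critic methods of Cui et al. (2026) and Huang et al. (2026) take the radius as an input. So does online robust RL (Ghosh et al., 2025), where the data come from the nominal kernel. Engelen et al. (2026) study finite portfolios of policies for robust MDPs. In our problem the radius is unknown and the data come from the perturbed environment.

**Learning against adversarial transitions.** The closest works measure regret against a worst-case value, as we do. Lim et al. (2013) treat finite robust MDPs with known uncertainty sets. Tian et al. (2021) obtain regret $\widetilde O(K^{2/3})$ in finite Markov games where the opponent's actions are hidden. Appel & Kosoy (2025) give a general theory for unknown set-valued models, with $\sqrt K$-type bounds in the tabular case. These results concern unregularized returns.

**Fast rates from regularization.** Tiapkin et al. (2023) prove fast rates for entropy-regularized MDPs, and Zhao et al. (2025) prove logarithmic regret under KL regularization. Both assume a fixed transition kernel. To our knowledge, logarithmic regret was not known for unknown ambiguity sets with adaptively chosen transitions.

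**Techniques.** Our algorithm combines exponential weights (Freund & Schapire, 1997) with optimistic elimination by Bellman residuals (Jiang et al., 2017). Its stability comes from the on-policy contraction of Tsitsiklis & Van Roy (1997), a local form of which van der Laan & Kallus (2025) use for soft fitted Q-iteration. Proposition 4.1 adapts importance weighting on feedback graphs (Alon et al., 2017). The lower bound of order $\alpha^{-2}$ uses a trade-off familiar from apple tasting (Helmbold et al., 2000).

## 2 Formulation

### 2.1 Notation and Basics of Soft Values

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and all functions are measurable. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Rewards are scaled so that $r(x)\in[0,1-\gamma]$, which puts discounted rewards in $[0,1]$. On this scale the temperature is $\alpha\in(0,1]$. The letters $c$ and $C$ without subscripts denote positive absolute constants.

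A policy pays $\alpha D_{\rm KL}(\pi(\cdot|s)\|\mu)$ per step, where $\mu$ is a reference distribution on $\mathcal A$. For uniform $\mu$ this is the entropy bonus, up to a constant. A *critic* is a function $Q:\mathcal X\to[0,1]$. Its soft value and soft policy are

$$V_Q(s)=\alpha\log\int e^{Q(s,a)/\alpha}\mu(da),\qquad \pi_Q(da|s)=e^{(Q(s,a)-V_Q(s))/\alpha}\mu(da).$$

Section 4 also allows $\alpha=0$ with finite $\mathcal A$. In that case $V_Q=\max_aQ$ and $\pi_Q$ is greedy.

### 2.2 Robust Markov Decision Process with Unknown Radii

Fix a nominal kernel $p^0$, a partition $\mathcal X_1,\dots,\mathcal X_d$ of $\mathcal X$, and a bound $\bar\delta\ge1$. For a scalar $u\ge0$, let

$$\rho_{x,u}(V)=\inf\{\mathbb E_qV:\ D_{\rm KL}(q\|p^0_x)\le u\}.$$

For a vector of radii $\delta$, the *robust critic* $Q_\delta$ is the unique solution of

$$Q_\delta(x)=r(x)+\gamma\,\rho_{x,\delta_j}(V_{Q_\delta}),\qquad x\in\mathcal X_j.\tag{1}$$

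It exists because the right side defines a monotone $\gamma$-contraction on critics. The case $d=1$ is the model of DR-SAC. The kernel $p^0$ may be a learned generative model, in which case $\delta$ measures model error and environment shift together.

**Deployment.** The agent plays $K$ episodes, whose steps are numbered consecutively $t=1,\dots,T$. Step $t$ proceeds as follows.

1. In state $s_t$, the agent chooses a distribution $\pi_t$ and draws $a_t\sim\pi_t$. Put $x_t=(s_t,a_t)$.
2. The environment, knowing the whole history, chooses a distribution $q_t$. The agent observes $r_t=r(x_t)$ and $y_t\sim q_t$.
3. An independent coin $\chi_t\sim\mathrm{Bernoulli}(\gamma)$ is tossed. If $\chi_t=1$, then $s_{t+1}=y_t$. Otherwise the episode ends.

The environment also chooses the initial state $s^{k}$ of each episode. The coin implements discounting, and $\mathbb ET=KH$. We write $\mathbb E_t$ for expectation given everything before $y_t$ is drawn. An environment is *$\delta$-admissible* if $D_{\rm KL}(q_t\|p^0_{x_t})\le\delta_j$ whenever $x_t\in\mathcal X_j$.

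The residual of a critic at step $t$ is

$$\xi_t(Q)=r_t+\gamma V_Q(y_t)-Q(x_t)\in[-1,1].$$

**Definition 2.1 (Certificate and Regret).** A fixed critic $Q^\circ$ is a *certificate* for an environment if $\mathbb E_t\xi_t(Q^\circ)\ge0$ at every step. The regret against it is

$$\mathrm{Reg}_K(Q^\circ)=\mathbb E\Big[\sum_{k=1}^KV_{Q^\circ}(s^k)-\sum_{t=1}^T\big(r_t-\alpha D_{\rm KL}(\pi_t\|\mu)\big)\Big].$$

By (1), $Q_\delta$ is a certificate for every $\delta$-admissible environment. Likewise, the robust critic of any $(s,a)$-rectangular ambiguity set is a certificate for every environment that stays in that set. An agent that knows $\delta$ obtains $\mathrm{Reg}_K(Q_\delta)\le0$ by playing $\pi_{Q_\delta}$. Regret thus measures the price of not knowing $\delta$.

## 3 Algorithm: Radius-Adaptive Soft Actor-Critic

**Key Challenges.** A certificate satisfies only an inequality, so residuals can be biased by any nonnegative amount. Squaring them also runs into the double-sampling problem. Temporal-difference updates avoid squaring, but their stability argument needs all candidate critics to induce nearly the same policy.

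RA-SAC therefore works at two scales. A coarse upper envelope defines a narrow band, and all candidates are clipped into it. Inside the band, the candidates are reweighted by temporal-difference scores. The band width, test margin and learning rate are

$$\epsilon=\frac{\alpha}{64H},\qquad \omega=\frac{\epsilon}{4H}=\frac{\alpha}{256H^2},\qquad \eta=\frac{\omega}{12}.\tag{2}$$

None of them depends on $K$.

### 3.1 An Optimistic Envelope at Fixed Resolution

**Definition 3.1 (Envelope Scheme).** An *envelope scheme* of size $M$ has a set $\mathcal L$ of $M$ labels. For each $A\subseteq\mathcal L$ it specifies a critic $U_A$, and a label $\ell_A(x)\in A$ for every $x$ with $U_A(x)>0$. The scheme is *sound* for $Q^\circ$ in a given environment if some fixed $I\subseteq\mathcal L$ satisfies the following for all $A\supseteq I$:

- (S1) $U_A\ge Q^\circ$;
- (S2) $\mathbb E_t\xi_t(U_A)\ge-\omega/2$ whenever $\ell_A(x_t)\in I$.

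In the main application, a label asserts that the radius on one cell is about a given value. The envelope is the robust critic for the smallest radii not yet refuted.

The agent keeps an active set $A_t$, initially $\mathcal L$, and puts $U_t=U_{A_t}$. Every label has a counter that starts at zero. Given a weight $\bar c_t\in[0,2]$ fixed before $y_t$ is drawn, the agent adds

$$X_t=\bar c_t\big(-\xi_t(U_t)-\omega\big)\tag{3}$$

to the counter of $\ell_{A_t}(x_t)$, if that label is defined. A label is removed for good when its counter exceeds $B=\log(MKH)/(2\omega)$.

**Proposition 3.2 (Envelope Maintenance).** The envelope changes at most $M$ times, and $\sum_{t\le T}X_t\le M(B+2)$. If the scheme is sound for $Q^\circ$, the expected number of steps at which $U_t\ge Q^\circ$ fails is at most one.

See Appendix B.2 for the proof.

### 3.2 Aggregating Critics inside the Band

Let $\mathcal F$ be a finite set of critics with probability weights $w_t$, where $w_1$ is uniform. Clip each $f\in\mathcal F$ into the band and average:

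$$f_t=\min\{U_t,\max\{f,U_t-\epsilon\}\},\qquad \widehat Q_t=\sum_{f}w_t(f)f_t.\tag{4}$$

Call $f$ *low* at step $t$ if $f(x_t)\le U_t(x_t)-\epsilon+2\omega$. Define

$$\begin{aligned}
e_t(f)&=\big(f_t(x_t)-\widehat Q_t(x_t)\big)/\epsilon, & c_t(f)&=(1+e_t(f))\,\mathbf 1\{f\text{ is low}\},\\
b_t(f)&=e_t(f)-c_t(f), & v_t(f)&=e_t(f)^2+2c_t(f).
\end{aligned}\tag{5}$$

The score and the weight update are

$$z_t(f)=b_t(f)\,\xi_t(f_t)+\frac\omega4v_t(f),\qquad w_{t+1}(f)\propto w_t(f)e^{\eta z_t(f)}.\tag{6}$$

The coefficient $b_t$ has two roles. First, $b_t\ge-1$, so a favorable transition costs a certificate no more score than it gives the agent in return. Second, $b_t=-1$ wherever clipping may have destroyed the Bellman inequality, so the analysis does not need the inequality there. The imbalance caused by these low critics is passed to the envelope through $\bar c_t=\langle w_t,c_t\rangle$.

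**Proposition 3.3 (Bounded Scores).** Suppose the agent plays $\pi_t=\pi_{\widehat Q_t}(\cdot|s_t)$ and uses $\bar c_t=\langle w_t,c_t\rangle$ in (3). Then in every environment and for every $f\in\mathcal F$,

$$\mathbb E\sum_{t\le T}z_t(f)\le\frac{12}{\omega}\log|\mathcal F|+M(B+3).$$

See Appendix B.3 for the proof.

### 3.3 Radius-Adaptive Soft Actor-Critic

> **Algorithm 1: RA-SAC**
>
> **Require:** critics $\mathcal F$, an envelope scheme, number of episodes $K$.
>
> For each step $t$:
> 1. Form $\widehat Q_t$ by (4) and draw $a_t\sim\pi_{\widehat Q_t}(\cdot|s_t)$.
> 2. Compute (5) and $\bar c_t=\langle w_t,c_t\rangle$.
> 3. Observe $r_t$ and $y_t$, and update the weights by (6).
> 4. Update the counter by (3), and remove its label if the counter exceeds $B$.

**Theorem 3.4 (Oracle Inequality).** Let $Q^\circ$ be a certificate for which the envelope scheme is sound. Suppose $\|f-Q^\circ\|_\infty\le\zeta\le2\omega$ for some $f\in\mathcal F$. Then RA-SAC satisfies

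$$\mathrm{Reg}_K(Q^\circ)\le\frac{CH^2}{\alpha}\Big(\log|\mathcal F|+KH\zeta^2+M\log(2MKH)\Big).$$

Exploration costs $M$, which is set by the fixed resolution $\omega$. Finer resolution is paid for only through $\log|\mathcal F|$, and the approximation error enters squared. The proof is in Appendix B.4.

**Theorem 3.5 (Adaptation to Unknown Radii).** Suppose the robust critics (1) are available. There are $\mathcal F$ and an envelope scheme such that, simultaneously for all $\delta\in[0,\bar\delta]^d$ and all $\delta$-admissible environments,

$$\mathrm{Reg}_K(Q_\delta)\le\frac{C\,d\,H^4\sqrt{\bar\delta}}{\alpha^2}\,\log\frac{2dHK\bar\delta}{\alpha}.$$

The next result needs no nominal model.

**Corollary 3.6 (Unknown Ambiguity Sets).** With suitable inputs, RA-SAC has the following guarantees.

(a) If $\mathcal X$ is finite, its regret against every certificate is at most $C|\mathcal X|H^4\alpha^{-2}\log(2|\mathcal X|HK/\alpha)$. In particular, it competes with the robust optimum of every rectangular set that the environment stays in.

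(b) Given $N$ critics, one of which is within $\zeta\le\omega/4$ of a certificate in sup norm, its regret against that certificate is at most $CH^2\alpha^{-1}\big(N\log(2NKH)+KH\zeta^2\big)$.

(c) If $\mathcal X=[0,1]^m$, its regret against every certificate in a known Hölder ball of order $\nu>0$ is $O(K^{m/(m+2\nu)})$. The constant depends on the ball, $\alpha$ and $\gamma$.

Part (b) applies to the critics from a DR-SAC grid search, provided that one of them has the stated accuracy. Appendix B.5 proves both results.

## 4 Optimality

At very low temperature, a different rule does better.

**Proposition 4.1 (A Temperature-Free Bound).** Let $d=1$ and $\alpha\in[0,1]$, and suppose the robust critics are available. Some agent has $\mathrm{Reg}_K(Q_\delta)\le CH\sqrt K\log(2HK\bar\delta)$ for all $\delta\in[0,\bar\delta]$ and all $\delta$-admissible environments.

Let $\mathfrak R(K,d,\alpha)$ denote the minimax regret. It is the supremum over nominal models and partitions, of the infimum over agents that know both, of the supremum of $\mathrm{Reg}_K(Q_\delta)$ over $\delta\in[0,\bar\delta]^d$ and $\delta$-admissible environments.

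**Theorem 4.2 (Lower Bounds).** Let $\gamma\ge1/2$. The following hold already for finite models with two actions.

(a) For $\alpha\in(0,1]$,
$$\mathfrak R(K,d,\alpha)\ge\frac{c\,d}{\alpha}\log\big(1+\alpha^2\lfloor K/d\rfloor\big).$$

(b) For $\alpha\in[0,1]$ and every integer $n\ge1$ with $d^2n^4\le K$ and $128\,n\alpha\log(2dn)\le1$,
$$\mathfrak R(K,d,\alpha)\ge\frac{dn^2}{192}-1.$$

Part (a) uses stationary kernels. Part (b) uses an environment that adapts both its kernels and its initial states. The proofs are in Appendices B.6 and B.7.

**Corollary 4.3 (Minimax Regret).** Fix $\gamma\in[1/2,1)$ and $\bar\delta\ge1$, and let $\widetilde\Theta$ hide logarithms of $K$, $d$ and $1/\alpha$.

1. For fixed $\alpha\in(0,1]$ and $K\ge2d^2$, we have $\mathfrak R=\Theta(d\log K)$.
2. For $d=1$, $K\ge C$ and $0<\alpha\le c$, we have $\mathfrak R=\widetilde\Theta(\min\{\sqrt K,\alpha^{-2}\})$. At $\alpha=0$ it lies between $\Omega(\sqrt K)$ and $O(\sqrt K\log K)$.
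3. For $K\ge d^2/\alpha^4$ and $\alpha\log(2d/\alpha)\le c$, we have $\mathfrak R=\widetilde\Theta(d/\alpha^2)$.

This follows from Theorem 3.5, Proposition 4.1 and Theorem 4.2, taking the largest allowed $n$ in part (b). For one radius, entropy starts to lower the regret at a temperature of about $K^{-1/4}$.

## 5 Conclusions

An entropy-regularized agent that has the robust critics and observes its own transitions does not need to be told the radius. It pays a logarithmic price, whereas an unregularized agent must pay a polynomial one in the worst case. This gives a precise reason to combine entropy with distributional robustness.

The guarantee concerns expected cumulative soft return, so it does not protect each individual episode. We have not optimized the powers of $H$ or closed the logarithmic gaps in Corollary 4.3. RA-SAC uses polynomially many critics for one radius, but exponentially many in $d$. An efficient version for many radii remains open.

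# Appendix

## A Discussion

### A.1 Where Entropy Is Used

Entropy enters the proof of Theorem 3.4 twice. Inequality (8) below makes the loss from a slightly wrong critic quadratic in its error. Inequality (9) shows that, inside the band, the soft maximum behaves almost like an average under the policy being played. Discounting then makes the temporal-difference term negative, at the same quadratic order as the loss.

Both inequalities need only a band of width proportional to $\alpha/H$. This is why the envelope never has to become finer as $K$ grows.

## B Proofs

Sums over $t$ run from $1$ to $T$. In the upper bounds all summands are bounded, the event $\{t\le T\}$ is determined before step $t$, and $\mathbb ET<\infty$. We may therefore take conditional expectations term by term.

### B.1 Auxiliary Lemmas

**Lemma B.1.** Let $Q$ and $D$ be bounded, with $|D|\le\epsilon\le\alpha$. At every state and for every action distribution $\pi$,

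$$\mathbb E_\pi Q-\alpha D_{\rm KL}(\pi\|\mu)=V_Q-\alpha D_{\rm KL}(\pi\|\pi_Q),\tag{7}$$

$$0\le V_{Q+D}-V_Q-\mathbb E_{\pi_Q}D=\alpha D_{\rm KL}(\pi_Q\|\pi_{Q+D})\le\alpha^{-1}\mathbb E_{\pi_Q}D^2,\tag{8}$$

$$(V_{Q+D}-V_Q)^2\le(1+\epsilon/\alpha)^2\,\mathbb E_{\pi_Q}D^2.\tag{9}$$

*Proof.* The equalities follow from the density of $\pi_Q$. Also $V_{Q+D}-V_Q=\alpha\log\mathbb E_{\pi_Q}e^{D/\alpha}$. The upper bound in (8) follows from $\log u\le u-1$ and from $e^u\le1+u+u^2$ for $|u|\le1$. By (8), $|V_{Q+D}-V_Q|\le(1+\epsilon/\alpha)\mathbb E_{\pi_Q}|D|$, which gives (9). ∎

**Lemma B.2 (Exponential Weights).** Let $w_1$ be uniform on $N$ elements and $w_{t+1}\propto w_te^{\eta z_t}$, where $|\eta z_t|\le1$. Then for every element $f$,

$$\sum_tz_t(f)\le\frac{\log N}{\eta}+\sum_t\langle w_t,z_t+\eta z_t^2\rangle.$$

*Proof.* We have $N^{-1}e^{\eta\sum_tz_t(f)}\le\prod_t\langle w_t,e^{\eta z_t}\rangle$. Take logarithms and apply the same two elementary inequalities. ∎

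**Lemma B.3.** For $V:\mathcal S\to[0,1]$ and $0\le u<u'$,

$$0\le\rho_{x,u}(V)-\rho_{x,u'}(V)\le\sqrt{2u'}-\sqrt{2u}.$$

Consequently $Q_\delta$ is nonincreasing in each $\delta_j$, and $\|Q_\delta-Q_{\delta'}\|_\infty\le H\max_j\big|\sqrt{2\delta_j}-\sqrt{2\delta'_j}\big|$.

*Proof.* The balls are nested, which gives the first inequality. Let $q'$ be feasible for $u'$. By convexity, $q=(u/u')q'+(1-u/u')p_x^0$ is feasible for $u$. Pinsker's inequality gives

$$\mathbb E_qV-\mathbb E_{q'}V\le(1-u/u')\sqrt{u'/2}\le\sqrt{2u'}-\sqrt{2u}.$$

The remaining claims follow because the operator in (1) is a monotone $\gamma$-contraction. ∎

### B.2 Proof of Proposition 3.2

Each change of the envelope removes a label, so there are at most $M$ changes. Since $X_t\le2$ and a removed label is never charged again, every counter ends at or below $B+2$. If no label is charged at step $t$, then $U_t(x_t)=0$, so $\xi_t(U_t)\ge0$ and $X_t\le0$. Hence $\sum_tX_t\le M(B+2)$.

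Now assume soundness and fix $\ell\in I$. Consider a step at which $I\subseteq A_t$ and $\ell$ is charged. Given the past, $\xi_t(U_t)$ lies in an interval of length one, and by (S2) its mean is at least $-\omega/2$. Hoeffding's lemma and $\bar c_t\le2$ give

$$\mathbb E_te^{2\omega X_t}\le\exp\big(-\omega^2\bar c_t+\omega^2\bar c_t^2/2\big)\le1.$$

The product of $e^{2\omega X_t}$ over these steps is therefore a nonnegative supermartingale. By the maximal inequality, $\ell$ is the first member of $I$ to be removed with probability at most $e^{-2\omega B}=1/(MKH)$.

So some member of $I$ is removed with probability at most $1/(KH)$. Until then, (S1) gives $U_t\ge Q^\circ$. After the first such removal, the conditional expected number of remaining steps is at most $KH$. ∎

### B.3 Proof of Proposition 3.3

Put $\sigma_t^2=\langle w_t,e_t^2\rangle$. We omit the argument $f$ where it is clear.

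**Step 1: Separating the envelope term.** From (5), $|e_t|\le1$, $c_t\in[0,2]$ and $v_t\le5$. If $f$ is low, then $b_t=-1$ and $v_t=(1+e_t)^2+1$. Otherwise $b_t=e_t$. In both cases $|b_t|\le1$ and $b_t^2\le v_t$. It follows that $|z_t|\le2$ and

$$z_t^2\le2v_t+\omega^2v_t^2/8\le3v_t.$$

If $f$ is low, then $f_t(x_t)\le U_t(x_t)-\epsilon+2\omega$. We always have $V_{f_t}\ge V_{U_t}-\epsilon$. Since $(1-\gamma)\epsilon=4\omega$, a low critic satisfies

$$\xi_t(f_t)\ge\xi_t(U_t)+2\omega.$$

Using $3\eta=\omega/4$, we get for every $f$

$$z_t+\eta z_t^2\le(e_t-c_t)\xi_t(f_t)+\frac\omega2e_t^2+\omega c_t\le e_t\xi_t(f_t)+\frac\omega2e_t^2+c_t\big(-\xi_t(U_t)-\omega\big).$$

Let $G_t=\sum_fw_t(f)e_t(f)\xi_t(f_t)$. Lemma B.2 and Proposition 3.2 yield

$$\sum_tz_t(f)\le\frac{12}\omega\log|\mathcal F|+M(B+2)+\sum_t\Big(G_t+\frac\omega2\sigma_t^2\Big).\tag{10}$$

**Step 2: The common residual cancels.** Let $\tau_t^2$ be the variance of $V_{f_t}(y_t)/\epsilon$ under $f\sim w_t$. All $f_t$ lie in one band of width $\epsilon$, so $\tau_t^2\le1$.

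Since $\langle w_t,e_t\rangle=0$, any part of $\xi_t(f_t)$ that does not depend on $f$ drops out of $G_t$. By the Cauchy–Schwarz inequality,

$$G_t\le\epsilon(\gamma\sigma_t\tau_t-\sigma_t^2)\le\epsilon\Big(\frac\gamma2\tau_t^2+\frac\gamma2\sigma_t^2-\sigma_t^2\Big).\tag{11}$$

This holds for every realization of $y_t$.

**Step 3: On-policy contraction.** Suppose $\chi_t=1$ and $U_{t+1}=U_t$. Then $t+1\le T$, $s_{t+1}=y_t$ and $f_{t+1}=f_t$.

A variance is at most the mean squared distance to any fixed point, and we take that point to be $V_{\widehat Q_{t+1}}(y_t)/\epsilon$. Also $w_t\le e^{4\eta}w_{t+1}$, because $|z_t|\le2$. Applying (9) with $Q=\widehat Q_{t+1}$ and $D=f_{t+1}-\widehat Q_{t+1}$ gives

$$\tau_t^2\le e^{4\eta}(1+\epsilon/\alpha)^2\,\mathbb E_{a_{t+1}\sim\pi_{t+1}}\sigma_{t+1}^2.$$

By (2), the prefactor is at most $e^{1/(16H)}\le1+1/(2H)$. The coin $\chi_t$ is independent of everything before it, and the envelope changes at most $M$ times. Therefore

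$$\gamma\,\mathbb E\sum_t\tau_t^2=\mathbb E\sum_t\chi_t\tau_t^2\le\Big(1+\frac1{2H}\Big)\mathbb E\sum_t\sigma_t^2+M.$$

Substitute this in (11) and use $\gamma=1-1/H$:

$$\mathbb E\sum_tG_t\le-\frac{\epsilon}{4H}\,\mathbb E\sum_t\sigma_t^2+M=-\omega\,\mathbb E\sum_t\sigma_t^2+M.$$

Taking expectations in (10) completes the proof. ∎

### B.4 Proof of Theorem 3.4

Clip the certificate as in (4), and write

$$Q_t^\circ=\min\{U_t,\max\{Q^\circ,U_t-\epsilon\}\},\qquad W_t=V_{Q^\circ_t}.$$

Clipping is nonexpansive, so $\|Q_t^\circ-f_t\|_\infty\le\zeta$. Call step $t$ *good* if $U_t\ge Q^\circ$. This is determined before the step, and it implies $Q^\circ_t\ge Q^\circ$. By Proposition 3.2, the expected number of steps that are not good is at most one.

**Step 1: Regret decomposition.** Put $\kappa_t=\alpha D_{\rm KL}(\pi_t\|\pi_{Q^\circ_t}(\cdot|s_t))$. By (7) and the definition of $\xi_t$,

$$\mathbb E\sum_t\big(r_t-\alpha D_{\rm KL}(\pi_t\|\mu)\big)=\mathbb E\sum_t\big(W_t(s_t)-\chi_tW_t(y_t)-\kappa_t+\xi_t(Q_t^\circ)\big).$$

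The first two terms on the right telescope within each episode, with a loss of at most one for each change of the envelope. What remains is $W_t(s_t)$ at the first step of each episode. On good steps this is at least $V_{Q^\circ}(s_t)$. Hence

$$\mathrm{Reg}_K(Q^\circ)\le\mathbb E\sum_t\big(\kappa_t-\xi_t(Q_t^\circ)\big)+M+1.\tag{12}$$

**Step 2: Using the certificate.** We claim that on good steps

$$(1+b_t(f))\,\mathbb E_t\xi_t(Q^\circ_t)\ge0.$$

If $f$ is low, the first factor vanishes. Otherwise $\zeta\le2\omega$ gives $Q^\circ(x_t)>U_t(x_t)-\epsilon$, and so $Q^\circ_t(x_t)=Q^\circ(x_t)$. Together with $W_t\ge V_{Q^\circ}$, this gives $\xi_t(Q^\circ_t)\ge\xi_t(Q^\circ)$. The claim now follows from $1+b_t\ge0$ and the certificate property.

On the remaining steps the product is at least $-2$. Thus

$$-\mathbb E\sum_t\xi_t(Q_t^\circ)\le\mathbb E\sum_tb_t(f)\xi_t(Q^\circ_t)+2.\tag{13}$$

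**Step 3: Comparison with the score.** Both $Q^\circ_t$ and $\widehat Q_t$ lie in the band, so (8) applies. Since $2\epsilon^2/\alpha=\omega/8$,

$$\kappa_t\le\mathbb E_{a_t\sim\pi_t}\Big[\frac\omega8e_t(f)^2\Big]+\frac{2\zeta^2}\alpha.$$

Moreover $|\xi_t(Q_t^\circ)-\xi_t(f_t)|\le2\zeta$, so

$$b_t(f)\xi_t(Q_t^\circ)\le b_t(f)\xi_t(f_t)+\frac\omega8b_t(f)^2+\frac{8\zeta^2}\omega.$$

Combine these with (12) and (13), using $e_t^2+b_t^2\le2v_t$ and $2/\alpha\le1/\omega$:

$$\mathrm{Reg}_K(Q^\circ)\le\mathbb E\sum_tz_t(f)+\frac{9KH\zeta^2}\omega+M+3.$$

Proposition 3.3 now gives

$$\mathrm{Reg}_K(Q^\circ)\le\frac{12\log|\mathcal F|+9KH\zeta^2}{\omega}+M(B+4)+3.$$

Substituting $\omega$ and $B$ proves the theorem. ∎

### B.5 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Use the coordinates $\theta_j=\sqrt{2\delta_j}\in[0,\sqrt{2\bar\delta}]$. Let $\mathcal F$ consist of the robust critics on a grid of spacing $\omega/(HK)$ in each coordinate. By Lemma B.3, we may take $\zeta=\omega/K$. Then $KH\zeta^2\le1$ and

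$$\log|\mathcal F|\le d\log\big(1+HK\sqrt{2\bar\delta}/\omega\big).$$

The labels are the pairs $(j,i)$ with $1\le j\le d$ and $0\le i\le2\sqrt{2\bar\delta}/\omega$, so $M\le4d\sqrt{\bar\delta}/\omega$. If $A$ has no label for some cell, put $U_A=0$. Otherwise let $i_j$ be the smallest index with $(j,i_j)\in A$. Let $U_A$ be the robust critic with coordinates $i_j\omega/2$, and put $\ell_A(x)=(j,i_j)$ on $\mathcal X_j$.

For the true radii, take $I=\{(j,\lfloor2\theta_j/\omega\rfloor):1\le j\le d\}$. If $A\supseteq I$, then $i_j\omega/2\le\theta_j$ for all $j$, and monotonicity gives (S1).

If also $\ell_A(x_t)=(j,i_j)\in I$, then $\theta_j-i_j\omega/2\le\omega/2$. Let $u$ be the radius that $U_A$ uses on $\mathcal X_j$. Admissibility and Lemma B.3 give

$$\mathbb E_t\xi_t(U_A)\ge\gamma\big(\rho_{x_t,\delta_j}(V_{U_A})-\rho_{x_t,u}(V_{U_A})\big)\ge-\omega/2.$$

This is (S2), and Theorem 3.4 applies. ∎

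*Proof of Corollary 3.6.* Take any finite partition of $\mathcal X$ and, for each cell $j$, a finite set $\mathcal G_j$ of $[0,1]$-valued functions on that cell. Suppose some $g_j\in\mathcal G_j$ is within $\omega/4$ of $Q^\circ$ on cell $j$.

Use the pairs $(j,g)$ as labels. On cell $j$, put

$$U_A(x)=\min\Big\{1,\ \max_{(j,g)\in A}g(x)+\omega/4\Big\},$$

and let $\ell_A(x)$ be a maximizer. Put $U_A=0$ on a cell with no active label.

With $I=\{(j,g_j)\}$, condition (S1) holds. If $\ell_A(x_t)\in I$, then $U_A(x_t)\le Q^\circ(x_t)+\omega/2$. Since $V_{U_A}\ge V_{Q^\circ}$, we get $\xi_t(U_A)\ge\xi_t(Q^\circ)-\omega/2$, which gives (S2). The scheme is thus sound, with $M=\sum_j|\mathcal G_j|$. We apply Theorem 3.4 in three ways.

(a) Use singleton cells, and let each $\mathcal G_j$ be a grid of spacing $\omega/4$. Let $\mathcal F$ be a grid of spacing $\omega/K$ in $[0,1]^{\mathcal X}$.

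(b) Use one cell, and let both $\mathcal G_1$ and $\mathcal F$ be the given list.

(c) The Hölder ball has sup-norm $\zeta$-covers of log-cardinality $O(\zeta^{-m/\nu})$ (Kolmogorov & Tikhomirov, 1959), whose elements we clip to $[0,1]$. Use one cell, and let $\mathcal G_1$ be an $\omega/4$-cover, so that $M$ does not depend on $K$. Let $\mathcal F$ be a cover with $\zeta=\min\{2\omega,K^{-\nu/(m+2\nu)}\}$. ∎

### B.6 Proof of Proposition 4.1

Let $n=\lceil HK\sqrt{2\bar\delta}\rceil$. For $0\le i\le n$, let $Q^i$ be the robust critic whose radius $u$ satisfies $\sqrt{2u}=i/(HK)$. Let $i^\star$ be the first index whose radius is at least $\delta$. Every $Q^i$ with $i\ge i^\star$ is a certificate, and $Q^{i^\star}\ge Q_\delta-1/K$ by Lemma B.3.

Run exponential weights over the indices, with one update per episode and learning rate $\eta'=1/(2H\sqrt K)$. In episode $k$, put

$$g_k(i)=V_{Q^i}(s^k),\qquad F_k(i)=\sum_{i'\le i}w_k(i').$$

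Draw $u_k$ uniformly from $[0,1]$, and let $J$ be the first index with $F_k(J)\ge\max\{u_k,K^{-1/2}\}$. Play $\pi_{Q^J}$ for the whole episode. Let $Y_k$ be $H$ times the residual $\xi_t(Q^J)$ at the last step of the episode, and use the scores

$$z_k(i)=g_k(i)+Y_k\,\mathbf 1\{i\le J\}/F_k(J).$$

Each step ends the episode with probability $1/H$. So, given $J$ and the past, $Y_k$ has the same mean as the sum of the episode's residuals. We obtain three facts.

- The mean of $Y_k$ is nonnegative when $J\ge i^\star$. Hence $\mathbb Ez_k(i^\star)\ge\mathbb Eg_k(i^\star)$.
- Telescoping as in Appendix B.4 shows that the expected soft return is $\mathbb E[g_k(J)+Y_k]$. The law of $J$ is within total variation $K^{-1/2}$ of $w_k$, and $\langle w_k,z_k\rangle=\langle w_k,g_k\rangle+Y_k$. So the expected soft return is at least $\mathbb E\langle w_k,z_k\rangle-K^{-1/2}$.
- We have $|\eta'z_k|\le1$ and $\langle w_k,z_k^2\rangle\le2+2H^2/F_k(J)$, where $\mathbb E[1/F_k(J)]\le1+\log K$.

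Lemma B.2 gives

$$\mathrm{Reg}_K(Q_\delta)\le1+\sqrt K+\frac{\log(n+1)}{\eta'}+\eta'K\big(2+2H^2(1+\log K)\big),$$

which has the stated order. ∎

### B.7 Proof of Theorem 4.2

Both parts use two actions, *safe* and *risky*, with $\mu$ uniform. An absorbing state of value $v$ pays $(1-\gamma)v$ per step under either action.

A *decision state* with threshold $v$ pays nothing. From it, the safe action leads to an absorbing state of value $v$. The risky action leads to an absorbing state of value $1$ or $0$, each with nominal probability $1/2$.

Deterministic transitions cannot be perturbed within a KL ball. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. For $m\in[1/4,1/2]$, put $\delta(m)=\mathrm{kl}(m\|1/2)<1$. This radius allows every success probability in $[m,1/2]$, and it makes the robust value of the risky action $\gamma m$.

Unused episodes start in the absorbing state of value $0$. They contribute nonnegative regret.

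**Part (a).** Each cell has one decision state with threshold $3/8$, and $\lfloor K/d\rfloor$ episodes start there. Its success probability is a constant $m_j$, and $\delta_j=\delta(m_j)$. Draw the $m_j$ independently from the squared-cosine density on $[3/8-\alpha/8,\,3/8+\alpha/8]$. This prior has Fisher information $64\pi^2/\alpha^2$.

The optimal probability of the risky action is

$$p^\star(m)=\big(1+e^{-\gamma(m-3/8)/\alpha}\big)^{-1},$$

whose derivative on this interval is at least $1/(10\alpha)$. Suppose the agent uses probability $p$. Define $\hat m$ by projecting $p$ onto the range of $p^\star$ on the interval and inverting. By (7) and Pinsker's inequality, the regret of the episode is at least

$$\alpha\,\mathrm{kl}(p\|p^\star(m_j))\ge2\alpha(p-p^\star(m_j))^2\ge\frac{(\hat m-m_j)^2}{50\alpha}.$$

After $i$ earlier visits to this state, $\hat m$ is a randomized function of at most $i$ independent $\mathrm{Bernoulli}(m_j)$ samples. Each sample has Fisher information at most $16/3$.

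The van Trees inequality (Gill & Levit, 1995) applies to a smooth prior that vanishes at the endpoints. It bounds the Bayes mean squared error below by the reciprocal of the prior information plus the expected data information. Thus

$$\mathbb E(\hat m-m_j)^2\ge\frac{c}{i+\alpha^{-2}}.$$

Summing over $0\le i<\lfloor K/d\rfloor$ and over the cells proves (a).

**Part (b).** Put $\Delta=1/(8n)$ and $K_0=d^2n^4$. Cell $j$ has decision states $(j,i)$ for $1\le i\le n$, with thresholds $v_i=1/2-(2i-1)\Delta$. All the numbers $v_i\pm\Delta$ lie in $[1/4,1/2]$, and $v_{i-1}-\Delta=v_i+\Delta$.

*Environments.* The base environment $P_0$ runs through $dn$ blocks $b=(j,i)$ in lexicographic order. During block $b$, episodes start at $(j,i)$ and the success probability is $v_i-\Delta$.

Let $L_b$ be the likelihood ratio of $v_i+\Delta$ against $v_i-\Delta$ for the risky outcomes seen so far in block $b$. The block is *completed* at the end of the first episode after which $L_b\notin(1/2,2)$. Episodes after the last block, or after episode $K_0$, are unused. All radii are $\delta(1/4)$.

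The alternative $P_b$ agrees with $P_0$ before block $b=(j,i)$. In that block it uses success probability $v_i+\Delta$, with the same stopping rules, and all later episodes are unused. Its radius is $\delta(v_i+\Delta)$ on cell $j$ and $\delta(1/4)$ elsewhere. It is admissible, because earlier blocks in cell $j$ used probabilities of at least $v_i+\Delta$.

*Regret per episode.* Call safe the *correct* action, except in block $b$ under $P_b$, where risky is correct. In every case the robust value of the correct action equals its actual value, and exceeds the actual value of the other action by $\gamma\Delta$.

Let $p$ be the probability of the incorrect action, and let $h$ be the binary entropy. Since $V_Q\ge\max_aQ-\alpha\log2$, the regret of the episode is at least

$$\gamma\Delta p-\alpha h(p)\ge\frac\Delta4p-\alpha\log\big(1+e^{-\Delta/(4\alpha)}\big)\ge\frac\Delta4p-\frac1{K_0}.$$

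The first step uses $\gamma\ge1/2$ and $\max_p\{h(p)-up\}=\log(1+e^{-u})$. The second uses $\Delta/(4\alpha)\ge4\log(2dn)$. For $\alpha=0$ the final bound is immediate.

Fix an agent, and let $R$ be one plus its largest regret over these environments. Let $N^{\rm risky}_b$ and $N^{\rm safe}_b$ count its choices at the decision state of block $b$. Applying the last display under $P_0$ and under $P_b$ gives

$$\sum_b\mathbb E_0N_b^{\rm risky}\le\frac{4R}\Delta,\qquad \mathbb E_0N_b^{\rm safe}\le2\,\mathbb E_bN_b^{\rm safe}\le\frac{8R}\Delta.\tag{14}$$

The middle inequality holds because, at each decision in block $b$, the likelihood ratio of the history under $P_b$ against $P_0$ is $L_b>1/2$.

*Completing a block is costly.* Each risky outcome has divergence

$$\mathrm{kl}(v_i-\Delta\|v_i+\Delta)\le\frac{4\Delta^2}{3/16}=\frac1{3n^2}.$$

Let $L_b$ now denote the final value of the ratio, equal to one if the block never starts. Then $\mathbb E_0L_b=1$. The function $u-1-\log u$ is nonnegative, and it is at least $1/6$ outside $(1/2,2)$. Wald's identity gives

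$$\frac{\mathbb E_0N_b^{\rm risky}}{3n^2}\ge\mathbb E_0[-\log L_b]=\mathbb E_0[L_b-1-\log L_b]\ge\frac16P_0(b\text{ is completed}).$$

*Conclusion.* Suppose that all blocks are completed with $P_0$-probability at least $1/2$. Then $\sum_b\mathbb E_0N_b^{\rm risky}\ge dn^3/4$, and (14) gives $R\ge dn^2/128$.

Otherwise, with probability at least $1/2$, each of the first $K_0$ episodes belongs to some block. Then (14) gives

$$\frac{K_0}2\le\sum_b\mathbb E_0\big(N_b^{\rm risky}+N_b^{\rm safe}\big)\le\frac{12\,dn\,R}{\Delta}=96\,dn^2R.$$

In both cases $R\ge dn^2/192$, which proves (b). ∎
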